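# DEGREES OF MINIMALITY FOR BENSON AND BORWEIN PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaffaroni identified strict efficiency and superefficiency with well-posedness and sharp minimality for one scalarized problem. In finite dimensions his results also describe proper efficiency in the senses of Benson and Borwein. We determine how far this description extends, for arbitrary admissible sets in a separable Banach space ordered by a closed convex pointed cone. Let $\Sigma$ be the set of positive functionals of norm at most one which are not strictly positive. If $\Sigma$ is weak\* $\sigma$-compact, both notions are growth conditions for the same scalarized problem, with a fixed sequence of gauges in place of the norm. Otherwise neither notion is such a growth condition for any scalarizing function, and neither has a complete Borel parametric scalarization. The norm itself can be kept exactly when the cone has a compact base. For $1\le p<\infty$, the positive cones of $\ell^p$, $c_0$ and $C[0,1]$ fall in the first case and that of $L^p[0,1]$ in the second.

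**Key words.** vector optimization, scalarization, proper efficiency, oriented distance, sharp minima, strictly positive functionals

**AMS subject classifications.** 90C29, 90C48, 49K40, 46B40, 03E15

**1. Introduction.** A properly efficient point is usually recovered by minimizing a scalar function chosen for that point and that admissible set. Zaffaroni [17] proposed to keep one function, the oriented distance of Hiriart-Urruty [11], and to read the quality of an efficient point from the quality of the corresponding minimum. He proved that strictly efficient points are the well-posed minima, and that the superefficient points of Borwein and Zhuang [3] are the sharp minima. When the cone has a bounded base, tightly properly efficient points are the minima which are both well-posed and locally sharp.

The classical notions of Borwein [2] and Benson [1] enter this scheme through equivalences that hold in finite dimensions, or more generally for a compact base; see [8] and [17, Section 5]. This leaves out the positive cones of the usual sequence and function spaces.

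Later work has approached these notions by changing the scalarizing function. Ha [9] reduces them to minimality with respect to an open cone which depends on the admissible set. Kasimbeyli [12] and García-Castaño, Melguizo-Padial and Parzanese [7] characterize Benson points by norm-linear functions. They assume a separation property which involves the admissible set and forces a bounded base. For particular spaces, Winkler [16] and Engau [6] studied trade-off bounds with infinitely many criteria, and Engau lets the bound depend on the criterion.

Here we keep the scalarized problem of [17] and make no assumption on the admissible set. For separable Banach spaces we find all the cones for which Benson and Borwein proper efficiency are degrees of minimality. The answer depends only on the weak\* topology of the set $\Sigma$ described in the abstract. Growth with respect to the norm suffices if and only if $\Sigma$ is compact, which means that the cone has a compact base. Growth with respect to countably many gauges suffices if and only if $\Sigma$ is $\sigma$-compact. In the remaining case, changing the scalarizing function does not help. The sufficiency of a compact base is the known part of this picture.

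Section 2 fixes the notions of efficiency. Section 3 introduces the degrees of minimality and reduces their comparison with efficiency to a property of sequences. Section 4 contains the main result, Theorem 4.3, and the case of the norm. Section 5 treats Banach lattices, where the gauges can be taken Lipschitz and well-posedness joins the correspondence, and decides the criterion for several classes of cones.

**2. Degrees of Efficiency.** Throughout, $Y$ is a real separable Banach space and $K\neq\{0\}$ is a closed convex pointed cone in $Y$. We write $y\le z$ for $z-y\in K$. The cone $K^+$ consists of the continuous linear functionals which are nonnegative on $K$, and $K^{+i}$ of those which are positive on $K\setminus\{0\}$. A base of $K$ is a convex set which generates $K$ and whose closure omits the origin. Put
$$D=\{f\in K^+:\|f\|\le1\},\qquad \Sigma=D\setminus K^{+i},\qquad D_k=\{f\in D:f(k)=0\}\quad(k\in K).$$
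Thus $\Sigma$ is the union of the sets $D_k$ with $k\ne0$. Unless the norm is mentioned, topological statements about subsets of $D$ refer to the weak\* topology, in which $D$ is compact and metrizable.

For $0\in A\subseteq Y$, the tangent cone $T(A,0)$ is the set of limits of sequences $s_jx_j$ with $s_j>0$, $x_j\in A$ and $x_j\to0$.

**Definition 2.1.** Let $y_0\in S\subseteq Y$ and $A=S+K-y_0$. The point $y_0$ is

- *efficient*, $y_0\in E(S)$, if $(S-y_0)\cap-K=\{0\}$;
- *closure efficient*, $y_0\in CE(S)$, if $\operatorname{cl}A\cap-K=\{0\}$;
- *Borwein properly efficient*, $y_0\in Bo(S)$, if $T(A,0)\cap-K=\{0\}$;
- *Benson properly efficient*, $y_0\in Be(S)$, if $\operatorname{cl}\operatorname{cone}A\cap-K=\{0\}$.

Closure efficiency is the condition of [17, Theorem 5.1], where it is shown to equal strict efficiency in finite dimensions. Lemma 3.2 below gives
$$Be(S)\subseteq Bo(S)\subseteq CE(S)\subseteq E(S).$$
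If $S$ is a cone, the first three notions agree at the origin. All the notions are invariant under translation, so in proofs we take $y_0=0$.

**3. Scalarization.** Let $d(y)$ be the distance from $y$ to $-K$, and let
$$\Delta(y)=d(y)-\operatorname{dist}(y,Y\setminus-K)$$
be the oriented distance. The scalarized problem of [17] is
$$(P_{y_0})\qquad \min_{y\in S}\Delta(y-y_0).$$
The function $d$ is sublinear, nondecreasing, $1$-Lipschitz and positive on $K\setminus\{0\}$. By the Hahn–Banach theorem,
$$d(y)=\max_{f\in D}f(y).\tag{3.1}$$
The point $y_0$ is efficient if and only if it is the unique solution of $(P_{y_0})$, and in that case $\Delta=d$ on $S-y_0$.

**Definition 3.1.** Let $\varphi:Y\to\mathbb R$, and let $\rho=(\rho_n)$ be a nonempty countable family of functions $Y\to[0,\infty)$. Suppose that all these functions vanish at $0$, and that $y_0$ is the unique minimizer of $\varphi(\cdot-y_0)$ on $S$. We call $y_0$

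- a *$\rho$-well-posed minimum* of $\varphi$ if $y_j\in S$ and $\varphi(y_j-y_0)\to0$ imply $\rho_n(y_j-y_0)\to0$ for each $n$;
- a *$\rho$-tight minimum* of $\varphi$ if for each $n$ there is $L_n>0$ with $\varphi(y-y_0)\ge L_n\min\{\rho_n(y-y_0),1\}$ for all $y\in S$;
- a *$\rho$-sharp minimum* of $\varphi$ if for each $n$ there is $L_n>0$ with $\varphi(y-y_0)\ge L_n\rho_n(y-y_0)$ for all $y\in S$.

When $\varphi=\Delta$ and $\rho$ consists of the norm alone, these are the degrees of minimality of Theorem 4.5, Corollary 4.8 and Theorem 4.6(a) of [17]. By a *gauge* we mean a nonnegative, positively homogeneous, upper semicontinuous real function on $Y$. Convexity is not required.

For $y\in Y$ and $k\in K$ set
$$N(y)=\{f\in D:f(y)\ge0\},\qquad \mu(y,k)=\inf_{s>0}d(sy+k).$$
Since $D$ is compact and convex, (3.1) and the minimax theorem [15] give
$$\mu(y,k)=\max_{f\in D}\,\inf_{s>0}\,[sf(y)+f(k)]=\max_{f\in N(y)}f(k).\tag{3.2}$$
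In particular $\mu(y,\cdot)$ is $1$-Lipschitz and $\mu(0,k)=d(k)$. Formula (3.2) turns the next lemma into a statement about trade-offs between positive functionals, in the spirit of Hartley [10].

**Lemma 3.2.** *Let $0\in S$. Then*

a) *$0\in CE(S)$ if and only if $\inf_{y\in S}d(y+k)>0$ for every $k\in K\setminus\{0\}$;*

b) *$0\in Bo(S)$ if and only if $\inf_{y\in S}\max\{d(y),\mu(y,k)\}>0$ for every $k\in K\setminus\{0\}$;*

c) *$0\in Be(S)$ if and only if $\inf_{y\in S}\mu(y,k)>0$ for every $k\in K\setminus\{0\}$.*

*Proof.* The infima in (a) and (c) are the distances from $-k$ to $S+K$ and to $\operatorname{cone}(S+K)$.

For (b), suppose that $s_j(y_j+k_j)\to-k$ and $y_j+k_j\to0$, with $y_j\in S$ and $k_j\in K$. Then $d(y_j)\to0$ and $\mu(y_j,k)\to0$. Conversely, suppose that $d(y_j)\to0$ and $d(s_jy_j+k)\to0$. Choose $r_j\to\infty$ with $r_jd(y_j)\to0$, and put $t_j=s_j+r_j$. Subadditivity gives $d(t_jy_j+k)\to0$, so $t_j(y_j+k_j)\to-k$ for suitable $k_j\in K$. Since $t_j\to\infty$, we have $y_j+k_j\to0$, and therefore $-k\in T(S+K,0)$. $\square$

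**Lemma 3.3.** *Suppose that $\liminf_j\mu(y_j,k)>0$ for every $k\in K\setminus\{0\}$. Then there are $f_j\in N(y_j)$ such that every cluster point of $(f_j)$ belongs to $K^{+i}$.*

*Proof.* Let $(q_i)_{i\ge1}$ be dense in $K$. Choose $f_{j,i}\in N(y_j)$ with $f_{j,i}(q_i)=\mu(y_j,q_i)$, and put $f_j=\sum_i2^{-i}f_{j,i}\in N(y_j)$. For $k\in K\setminus\{0\}$ and every $i$,
$$f_j(k)\ge2^{-i}f_{j,i}(k)\ge2^{-i}\bigl(\mu(y_j,k)-2\|k-q_i\|\bigr).$$
Fixing $q_i$ close enough to $k$, we obtain $\liminf_jf_j(k)>0$. $\square$

The choice $y_j=0$ recovers the known fact that $D\cap K^{+i}\ne\emptyset$. This set is dense in $D$, because it contains $(1-t)f+tg$ whenever $f\in D$, $g\in D\cap K^{+i}$ and $0<t\le1$.

We shall use two properties of a countable family $\rho$ of gauges.

**(G)** For every sequence $(y_j)$ in $Y\setminus-K$, one has $\liminf_j\mu(y_j,k)=0$ for some $k\in K\setminus\{0\}$ if and only if $\limsup_j\rho_n(y_j)/d(y_j)=\infty$ for some $n$.

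**(H)** For every sequence $(y_j)$ with $d(y_j)\to0$, one has $\liminf_jd(y_j+k)=0$ for some $k\in K\setminus\{0\}$ if and only if $\limsup_j\rho_n(y_j)>0$ for some $n$.

**Proposition 3.4.** *If (G) holds, then for every $S$ the points of $Be(S)$ are the $\rho$-sharp minima of $\Delta$, and the points of $Bo(S)$ are its $\rho$-tight minima. If (H) holds, then (G) holds, and moreover the points of $CE(S)$ are the $\rho$-well-posed minima of $\Delta$.*

*Proof.* All six properties imply efficiency, so assume $0\in E(S)$. Then $S\setminus\{0\}$ misses $-K$, and $\Delta=d$ on $S$.

By Lemma 3.2, $0\notin Be(S)$ exactly when some sequence in $S\setminus\{0\}$ satisfies the first condition in (G). Sharpness fails exactly when some such sequence satisfies the second. If we add the requirement $d(y_j)\to0$, the same two conditions describe the failure of $0\in Bo(S)$ and of tightness. The assertion on $CE(S)$ follows in the same way from (H), since $d(y_j)\le d(y_j+k)$.

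It remains to derive (G) from (H). Suppose that $d(s_jy_j+k)\to0$ along a subsequence. Then $d(s_jy_j)\to0$, so (H) gives $n$ with $\limsup_j\rho_n(s_jy_j)>0$. By homogeneity, $\rho_n(y_j)/d(y_j)$ is unbounded. Conversely, if this ratio tends to infinity along a subsequence, apply (H) to the points $y_j/\rho_n(y_j)$. $\square$

**4. Characterizations.** The construction of the gauges rests on an improved covering of $\Sigma$.

**Lemma 4.1.** *If $\Sigma$ is $\sigma$-compact, there are nonempty compact sets $W_n\subseteq\Sigma$, $n\ge1$, such that each $D_k$ with $k\in K\setminus\{0\}$ is contained in one of them.*

*Proof.* Write $\Sigma$ as an increasing union of compact sets $\Sigma_n$ containing $0$, and put
$$W_n=\{f\in D:\ ng-f\in K^+\text{ for some }g\in\Sigma_n\}.$$
This set is a projection of a closed subset of $D\times\Sigma_n$, so it is compact. It lies in $\Sigma$, because $f$ vanishes at every point of $K$ at which $g$ does.

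Let $k\in K\setminus\{0\}$. By Baire's theorem, some $\Sigma_i$ contains a relative neighbourhood in $D_k$ of a point $f_0\in D_k$. For $f\in D_k$, the functional $g=(1-1/n)f_0+f/n$ belongs to $D_k$ and satisfies $\|g-f_0\|\le2/n$. Hence for all large $n\ge i$, independently of $f$, we have $g\in\Sigma_n$. Since $ng-f=(n-1)f_0\in K^+$, it follows that $D_k\subseteq W_n$. $\square$

For the opposite direction it is enough to test a characterization on unions of hyperplanes. The argument is related to Christensen's description of Polish spaces by their compact subsets [5].

**Lemma 4.2.** *Let $J$ be countable, and let $A_{n,m}\subseteq Y$ ($n\in J$, $m\ge1$) increase with $m$. Suppose that, whenever $S$ is a nonempty countable union of closed hyperplanes through the origin,*
$$0\in Be(S)\iff\text{for each }n\in J\text{ there is }m\text{ with }S\subseteq A_{n,m}.\tag{4.1}$$
*Then $\Sigma=\{0\}\cup\bigcup_{n\in J}\Sigma_n$ for some compact sets $\Sigma_n$.*

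*Proof.* Write $X=D\cap K^{+i}$. We first show that, if $f_j\in X$ converge to $f\ne0$ and $S=\bigcup_j\ker f_j$, then
$$0\in Be(S)\iff f\in X.\tag{4.2}$$
If $f\in X$ and $k\in K\setminus\{0\}$, then (3.2) gives $\mu(y,k)\ge\inf_jf_j(k)>0$ for all $y\in S$, and Lemma 3.2 applies. If instead $f(k)=0$ for some $k\in K\setminus\{0\}$, choose $u$ with $f(u)=1$. For large $j$ the points $-k+(f_j(k)/f_j(u))u$ belong to $S$, and they converge to $-k$. This proves (4.2).

Now put
$$U_{n,m}=\{f\in X:\ker f\subseteq A_{n,m}\},\qquad\Sigma_n=\bigcap_m\operatorname{cl}(X\setminus U_{n,m}).$$
The sets $\Sigma_n$ are compact. Applying (4.1) and (4.2) to constant sequences gives $X=\bigcup_mU_{n,m}$ for each $n$.

Suppose that $f\in\Sigma_n\cap X$, and choose $f_j\in X\setminus U_{n,j}$ converging to $f$. By (4.1) and (4.2), all the $f_j$ belong to a single $U_{n,m}$, which is false for $j=m$. Hence $\Sigma_n\subseteq\Sigma$.

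Finally let $f\in\Sigma\setminus\{0\}$, and choose $f_j\in X$ converging to $f$. By (4.1) and (4.2), there is $n$ such that no $U_{n,m}$ contains all the $f_j$. Since these sets increase to $X$, each of them omits $f_j$ for infinitely many $j$. Thus $f\in\Sigma_n$. $\square$

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel subset of the product with another Polish space. Borel sets are analytic, and so are preimages of analytic sets under continuous maps. We need two classical theorems of Hurewicz; see [13, Theorem 21.18 and Section 27.B].

- If an analytic subset $A$ of a Polish space is not $F_\sigma$, then the space contains a Cantor set $C$ such that $C\setminus A$ is countable and dense in $C$.
- If $Q$ is a countable dense subset of a Cantor set $C$, then the compact subsets of $Q$ do not form an analytic set in the space of compact subsets of $C$ with the Hausdorff metric.

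For $P\in\{Be,Bo,CE\}$ put
$$\mathcal S_P=\bigl\{(y_j)\in Y^{\mathbb N}:\ 0\in P(\{0,y_1,y_2,\dots\})\bigr\}.$$

**Theorem 4.3.** *Let $K\ne\{0\}$ be a closed convex pointed cone in a separable Banach space $Y$, and let $P$ be either $Be$ or $Bo$. The following statements are equivalent.*

a) *$\Sigma$ is weak\* $\sigma$-compact.*

b) *There is a sequence $\rho$ of gauges such that, for every $S\subseteq Y$ and $y_0\in S$,*
$$y_0\in Be(S)\iff y_0\text{ is a }\rho\text{-sharp minimum of }\Delta,$$
$$y_0\in Bo(S)\iff y_0\text{ is a }\rho\text{-tight minimum of }\Delta.$$

c) *There are $\varphi$ and $\rho$ as in Definition 3.1, with no regularity assumed, and one of the three degrees of minimality defined there, such that for every $S$ the points of $P(S)$ are exactly the minima of $\varphi$ of that degree.*

d) *$\mathcal S_P$ is analytic.*

*The implications (c) $\Rightarrow$ (a) and (d) $\Rightarrow$ (a) also hold for $P=CE$.*

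*Proof.* (a) $\Rightarrow$ (b). Take the sets $W_n$ of Lemma 4.1. Fix a metric bounded by $1$ which gives the topology of $D$, and let $a_n(f)$ be the distance from $f$ to $W_n$. Define
$$\rho_n(y)=\inf_{f\in D\setminus W_n}\frac{2d(y)-f(y)}{a_n(f)}.\tag{4.3}$$
In words, $\rho_n(y)$ is the largest $t$ such that adding $ta_n(f)$ to each term in (3.1) at most doubles the maximum. The set $D\setminus W_n$ is nonempty, and the numerator is at least $d(y)$. So $\rho_n$ is an infimum of nonnegative, continuous, positively homogeneous functions, and hence is a gauge. By Proposition 3.4 it suffices to verify (G). Let $y_j\notin-K$, so that $d(y_j)>0$.

Suppose that, after passing to a subsequence, $\mu(y_j,k)\to0$ for some $k\in K\setminus\{0\}$. Choose $n$ with $D_k\subseteq W_n$. If $\rho_n(y_j)<Md(y_j)$ for some $M>0$ and all $j$, there are $f_j\in D\setminus W_n$ with
$$2d(y_j)-f_j(y_j)<Ma_n(f_j)\,d(y_j).$$
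Since $f_j(y_j)\le d(y_j)$ and $a_n\le1$, this yields
$$a_n(f_j)>1/M,\qquad f_j(y_j)\ge-Md(y_j).$$
Take $h_j\in D$ with $h_j(y_j)=d(y_j)$. Then $(f_j+Mh_j)/(1+M)\in N(y_j)$, and (3.2) gives
$$0\le f_j(k)\le(1+M)\mu(y_j,k)\to0.$$
A cluster point $f$ of $(f_j)$ therefore lies in $D_k\subseteq W_n$, although $a_n(f)\ge1/M$. This contradiction shows that $\rho_n(y_j)/d(y_j)$ is unbounded.

Conversely, suppose that $\rho_n(y_j)/d(y_j)\to\infty$ along a subsequence. By (4.3), every $f\in N(y_j)$ satisfies $a_n(f)\le2d(y_j)/\rho_n(y_j)$. So, along this subsequence, any choice of $f_j\in N(y_j)$ has all its cluster points in $W_n\subseteq\Sigma$. By Lemma 3.3, $\liminf_j\mu(y_j,k)=0$ for some $k\in K\setminus\{0\}$. This proves (G).

(b) $\Rightarrow$ (c) is immediate.

(b) $\Rightarrow$ (d). A sequence $(y_j)$ belongs to $\mathcal S_{Be}$ exactly when each $y_j$ is zero or satisfies $\Delta(y_j)>0$, and for each $n$ there is $m$ with $\Delta(y_j)\ge\rho_n(y_j)/m$ for all $j$. These are Borel conditions. For $\mathcal S_{Bo}$, replace $\rho_n$ by $\min\{\rho_n,1\}$.

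(c) $\Rightarrow$ (a). At the vertex of a cone, $Be$, $Bo$ and $CE$ agree. So it suffices to put each degree of minimality in the form of the right-hand side of (4.1). For sharp minima take
$$A_{n,m}=\{0\}\cup\{y:\varphi(y)>0,\ \varphi(y)\ge\rho_n(y)/m\},$$
and for tight minima replace $\rho_n$ by $\min\{\rho_n,1\}$. For well-posed minima use pairs $(n,i)$ as indices and take
$$A_{(n,i),m}=\{0\}\cup\{y:\varphi(y)\ge1/m\}\cup\{y:\varphi(y)>0,\ \rho_n(y)\le1/i\}.$$
Lemma 4.2 now gives (a).

(d) $\Rightarrow$ (a). Suppose that $\Sigma$ is not $\sigma$-compact. It is analytic, being the projection of the closed subset $\{(f,k):f(k)=0\}$ of $D\times(K\setminus\{0\})$. So there is a Cantor set $C\subseteq D$ in which $Q=C\setminus\Sigma$ is countable and dense. Passing to a nonempty clopen subset of $C$, we may assume that some $u\in Y$ satisfies $f(u)\ge1$ for all $f\in C$.

For a nonempty compact set $W\subseteq C$ define
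$$\psi_W(y)=\max_{f\in W}\frac{f(y)}{f(u)}.$$
This function is continuous, sublinear and nondecreasing, and $\psi_W(y+tu)=\psi_W(y)+t$ for real $t$. For fixed $y$ it depends continuously on $W$. Fix a dense sequence $(x_j)$ in $Y$ and put
$$y_j(W)=x_j-\psi_W(x_j)u,\qquad S_W=\{0,y_1(W),y_2(W),\dots\}.$$
The map $W\mapsto(y_j(W))_j$ is continuous, and $\operatorname{cl}S_W=\{y:\psi_W(y)=0\}$.

If $W\subseteq Q$, then $\psi_W$ is negative on $-K\setminus\{0\}$, by compactness of $W$. It is also nonnegative on $\operatorname{cl}\operatorname{cone}(S_W+K)$. Hence $0\in Be(S_W)$. If $W\not\subseteq Q$, some $f\in W$ vanishes at some $k\in K\setminus\{0\}$. Then $\psi_W(-k)=0$, so $-k\in\operatorname{cl}S_W$ and $0\notin CE(S_W)$.

For each of the three choices of $P$, the preimage of $\mathcal S_P$ is therefore $\{W:W\subseteq Q\}$. This set is not analytic, so neither is $\mathcal S_P$. $\square$

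Statement (d) excludes more than growth conditions. Let $\Lambda$ be a Polish space of parameters and let $\Phi:\Lambda\times Y\to\mathbb R$ be a Borel function. Suppose that, for every countable $S$ containing $0$, one has $0\in P(S)$ exactly when $0$ minimizes $\Phi(\lambda,\cdot)$ on $S$ for some $\lambda\in\Lambda$. Then $\mathcal S_P$ is analytic, and the same is true if unique minimality is required. Thus no such complete parametric scalarization exists unless $\Sigma$ is $\sigma$-compact.

We next determine when one function $\rho$ is enough. We use the Brøndsted–Rockafellar theorem [4] for the indicator function of $K$, which reads as follows. If $g\in K^+$, $k\in K$ and $g(k)\le\alpha\beta$ with $\alpha,\beta>0$, then there are $g'\in K^+$ and $k'\in K$ with $g'(k')=0$, $\|k'-k\|\le\alpha$ and $\|g'-g\|\le\beta$.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, the following statements are equivalent.*

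a) *$K$ has a compact base.*

b) *For every $S$, the points of $CE(S)$, $Bo(S)$ and $Be(S)$ are respectively the well-posed, tight and sharp minima of $\Delta$ with respect to the norm.*

c) *For some $\varphi$ and a single function $\rho$, the points of $P(S)$ are the $\rho$-sharp minima of $\varphi$ for every $S$.*

d) *$\Sigma$ is weak\* compact.*

*Proof.* (a) $\Rightarrow$ (b). This is the known implication, and we include it by checking (H) for the norm. The inequality $d(k)\le d(y_j+k)+\|y_j\|$ gives one direction. For the other, let $d(y_j)\to0$ and, along a subsequence, $\|y_j\|\ge c>0$. The points $z_j=cy_j/\|y_j\|$ satisfy $d(z_j)\to0$. Bounded subsets of $K$ are relatively compact, so a further subsequence of $(z_j)$ converges to $-k$, with $k\in K$ and $\|k\|=c$. Along it,
$$d(y_j+k)\le d(y_j-z_j)+\|z_j+k\|\le d(y_j)+\|z_j+k\|\to0.$$

(b) $\Rightarrow$ (c). Take $\varphi=\Delta$, and $\rho=\|\cdot\|$ or $\rho=\min\{\|\cdot\|,1\}$.

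(c) $\Rightarrow$ (d). Apply Lemma 4.2 as in the preceding proof, with $J$ a singleton.

(d) $\Rightarrow$ (a). Fix $f\in K^{+i}$ of norm one, and let $\Theta=\{k\in K:f(k)=1\}$. Let $0<\varepsilon<1/2$. Since $\varepsilon f\notin\Sigma$, there is a finite set $F\subseteq Y$ such that
$$V=\{\varepsilon f+h:\ \|h\|<1/2,\ |h(x)|<1\text{ for all }x\in F\}$$
misses $\Sigma$. The set $V$ is convex, norm open and contained in the dual unit ball.

Let $g\in V\cap K^+$. If the infimum of $g$ over the unit vectors of $K$ were zero, the Brøndsted–Rockafellar theorem with $\alpha=1/2$ would give elements of $K^+\setminus K^{+i}$ arbitrarily close to $g$ in norm. They would belong to $V\cap\Sigma$, which is empty. So this infimum is positive, and $g$ is a norm interior point of $K^+$. Taking $g=\varepsilon f$ shows that $\Theta$ is bounded.

The set $V\cap K^+$ is thus nonempty, and both open and closed in $V$ for the norm. By connectedness, $V\subseteq K^+$. Hence $\varepsilon+h(k)\ge0$ for every $k\in\Theta$ and every $h$ of norm less than $1/2$ which vanishes on $F$. This gives $\operatorname{dist}(k,\operatorname{span}F)\le2\varepsilon$ on $\Theta$. As $\varepsilon$ is arbitrary, the closed bounded set $\Theta$ is totally bounded, and so it is a compact base. $\square$

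**5. Further Results for Banach Lattices and Other Cones.** The gauges (4.3) are only known to be upper semicontinuous, and Theorem 4.3(b) says nothing about well-posed minima. Both points improve in a Banach lattice. Up to Corollary 5.4, $Y$ is a nonzero separable Banach lattice and $K$ is its positive cone, so that $d(y)=\|y^+\|$.

**Lemma 5.1.** *Suppose that $\Sigma$ is $\sigma$-compact. For each $k\in K\setminus\{0\}$ there is $\eta(k)\in(0,\|k\|)$ with the following property: if $x_j\in K$ and $\|(k-x_j)^+\|\le\eta(k)$ for all $j$, then $\liminf_j\|(q-x_j)^+\|=0$ for some $q\in K\setminus\{0\}$.*

*Proof.* Take the sets $W_n$ of Lemma 4.1. We claim that, for some $n$,
$$x\in K,\quad\|(k-x)^+\|\le2^{-n-1}\|k\|\quad\Longrightarrow\quad D_x\subseteq W_n.\tag{5.1}$$
Otherwise choose a counterexample $z_n$ for each $n\ge1$. The vector $w=\sum_n(k-z_n)^+$ has norm at most $\|k\|/2$, so $k'=(k-w)^+$ is nonzero. Moreover $k'\le z_n$, and hence $D_{z_n}\subseteq D_{k'}$, for all $n$. Some $W_m$ contains $D_{k'}$, contrary to the choice of $z_m$.

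Fix $n$ satisfying (5.1) and put $\eta(k)=2^{-n-2}\|k\|$. Given $(x_j)$, let
$$v_j=\bigl(2(x_j\wedge k)-k\bigr)^+.$$
Then $0\le v_j\le k$ and $k-v_j\le2(k-x_j)^+$. By (5.1), $N(-v_j)=D_{v_j}\subseteq W_n$. Lemma 3.3 therefore gives $p\in K\setminus\{0\}$ and $s_j>0$ such that $r_j=(p-s_jv_j)^+$ tends to zero along a subsequence.

If $p\wedge k=0$, then $r_j=p$ for all $j$, which is impossible. So $q=p\wedge(k/2)$ is nonzero. The vector $u_j=(q-x_j)^+$ is dominated by $(k/2-x_j\wedge k)^+$, and hence is disjoint from $v_j$. Since also $u_j\le p\le s_jv_j+r_j$, we conclude that $u_j\le r_j$. $\square$

**Theorem 5.2.** *For the positive cone of a separable Banach lattice, $\Sigma$ is weak\* $\sigma$-compact if and only if there is a sequence $\rho$ of $1$-Lipschitz gauges such that, for every $S$, the points of $CE(S)$, $Bo(S)$ and $Be(S)$ are respectively the $\rho$-well-posed, $\rho$-tight and $\rho$-sharp minima of $\Delta$. The gauges can be chosen nondecreasing in $|y|$ and with no common zero other than the origin.*

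*Proof.* If such a sequence exists, Theorem 4.3 shows that $\Sigma$ is $\sigma$-compact. Conversely, suppose that $\Sigma$ is $\sigma$-compact. By separability, $K\setminus\{0\}$ is covered by countably many open balls with centres $k_n\in K\setminus\{0\}$ and radii $\eta_n=\eta(k_n)$. Define
$$\rho_n(y)=\sup_{t\ge0}\bigl[\eta_nt-\|(tk_n-|y|)^+\|\bigr].$$
Since $\eta_n<\|k_n\|$, we have $0\le\rho_n(y)\le\|y\|$. These functions are positively homogeneous, $1$-Lipschitz and nondecreasing in $|y|$. Taking $t=1$ gives $\rho_n(y)\ge\eta_n-\|k_n-|y|\|$, so they have no common nonzero zero.

We verify (H). Let $d(y_j)\to0$. Suppose that $\liminf_jd(y_j+q)=0$ for some $q\in K\setminus\{0\}$, and choose $n$ with $\|k_n-q\|<\eta_n$. Since $(k_n-|y_j|)^+\le|k_n-q|+(y_j+q)^+$, we get
$$\limsup_j\rho_n(y_j)\ge\eta_n-\|k_n-q\|>0.$$

Conversely, suppose that $\rho_n(y_j)>c>0$ along a subsequence. Choose $t_j$ with $\eta_nt_j-\|(t_jk_n-|y_j|)^+\|>c$. Then $t_j>\tau:=c/\eta_n$, and $x_j=|y_j|/t_j$ satisfies $\|(k_n-x_j)^+\|\le\eta_n$. Take $q$ from Lemma 5.1. From $y_j=2y_j^+-|y_j|\le2y_j^+-\tau x_j$ we obtain
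$$d(y_j+\tau q)\le2d(y_j)+\tau\|(q-x_j)^+\|.$$
Hence $\liminf_jd(y_j+\tau q)=0$, and Proposition 3.4 completes the proof. $\square$

In the following spaces simpler gauges are available.

**Examples 5.3.**

1. Let $Y=\ell^p$ with $1\le p<\infty$, or $Y=c_0$, with unit vectors $e_n$. Then $\Sigma=\bigcup_nD_{e_n}$ is $\sigma$-compact. The gauges $\rho_n(y)=|y(n)|$ satisfy (H). Indeed, if $\liminf_jd(y_j+k)=0$ and $k(n)>0$, then $\limsup_j|y_j(n)|\ge k(n)$. Conversely, if $|y_j(n)|\ge c>0$ and $d(y_j)\to0$, then eventually $y_j(n)\le-c$, so that $d(y_j+ce_n)=d(y_j)$.

   Thus $y_0\in Be(S)$ if and only if there are weights $L_n>0$ with
   $$\|(y-y_0)^+\|\ge\sup_nL_n|y(n)-y_0(n)|\qquad\text{for all }y\in S.$$
   The dependence of the constant on the criterion parallels the definition in [6].

2. Let $Y=C(T)$ with $T$ compact metric, so that $\Delta(y)=\max_Ty$. Let $(U_n)$ be a countable base of nonempty open sets, and put $\rho_n(y)=\inf_{U_n}|y|$. These gauges satisfy (H) by the same argument. In one direction, choose $U_n$ on which $k$ has a positive infimum. In the other, replace $ce_n$ by a nonzero continuous function with values in $[0,c]$ which vanishes outside $U_n$.

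   Hence $\Sigma$ is $\sigma$-compact, and $y_0\in Be(S)$ if and only if there are $L_n>0$ with
   $$\max_T(y-y_0)\ge L_n\inf_{U_n}|y-y_0|\qquad\text{for all }y\in S\text{ and all }n.$$

In both examples, truncating the gauges at $1$ characterizes $Bo(S)$, and $\rho$-well-posedness characterizes $CE(S)$.

**Corollary 5.4.** *Let $Y$ be a separable Banach lattice with order continuous norm, ordered by its positive cone. The statements of Theorem 4.3 hold if and only if $Y$ is atomic. In particular, they fail in $L^p[0,1]$ for $1\le p<\infty$.*

*Proof.* A separable Banach lattice has a weak unit. By [14, Theorem 1.b.14], we may therefore identify $Y$ with an ideal of $L^1(\Omega,\nu)$ which contains $L^\infty(\Omega,\nu)$, where $\nu$ is a probability measure and $\|\cdot\|_1\le\|\cdot\|$.

If $\nu$ is purely atomic, let $e_n$ be the indicators of its countably many atoms. Every nonzero element of $K$ dominates a positive multiple of some $e_n$. So $\Sigma=\bigcup_nD_{e_n}$ is $\sigma$-compact.

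Otherwise $\nu$ is nonatomic on a set $F$ of positive measure. Suppose that $\Sigma$ is $\sigma$-compact, and let $k=\mathbf 1_F$. By order continuity, there is $\theta\in(0,1)$ such that $\|\mathbf 1_A\|\le\eta(k)$ whenever $\nu(A)\le\theta$. Choose sets $A_j\subseteq F$ which are independent and have probability $\theta$ for the normalized restriction of $\nu$ to $F$. Their indicators converge weak\* in $L^\infty$ to $\theta\mathbf 1_F$. The vectors $x_j=\mathbf 1_{F\setminus A_j}$ satisfy the hypothesis of Lemma 5.1. However, for every $q\in K\setminus\{0\}$,
$$\|(q-x_j)^+\|\ge\int_{A_j}q\,d\nu+\int_{\Omega\setminus F}q\,d\nu\ \longrightarrow\ \theta\int_Fq\,d\nu+\int_{\Omega\setminus F}q\,d\nu>0.$$
This contradicts that lemma. $\square$

The positive cones of $\ell^1$ and $L^1[0,1]$ both have a bounded base, yet they fall on opposite sides of Theorem 4.3. Our last result shows that a bounded base does not suffice even together with a nonempty interior. It applies, for instance, to the cone $\{(t,x)\in\mathbb R\times\ell^2:t\ge\|x\|\}$.

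**Proposition 5.5.** *Let $Y$ be an infinite-dimensional separable reflexive space. If $K$ has a bounded base and nonempty interior, then the statements of Theorem 4.3 fail.*

*Proof.* Choose $e$ such that the closed ball of radius $1$ about $e$ lies in $K$. Then $\|f\|\le f(e)$ for all $f\in K^+$, so $G=\{f\in K^+:f(e)=1\}$ is a compact convex subset of $D$. Let $\Theta$ be a closed bounded base of $K$. It is weakly compact, so $G\cap K^{+i}$ is the union of the closed sets
$$G_m=\{f\in G:f\ge1/m\text{ on }\Theta\}.$$
This union is nonempty, and it is dense in $G$ by convexity.

The set $G\cap\Sigma$ is also dense in $G$. Indeed, given $f\in G$ and a finite set $F\subseteq Y$, choose a functional $h\ne0$ which vanishes on $F\cup\{e\}$. Let $t\ge0$ be the largest number with $f+th\in G$. The functional $f+th$ belongs to no $G_m$, since otherwise the boundedness of $\Theta$ would allow us to increase $t$. So it lies in $\Sigma$, and it agrees with $f$ on $F$.

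If $\Sigma$ were $\sigma$-compact, $G$ would be the union of two disjoint dense $F_\sigma$ sets, and hence of countably many closed nowhere dense sets. This contradicts Baire's theorem. $\square$
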